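# Valid Bounds from Approximate Linear Programs with Random Bases Lose the Dimension-free Rate if Sparse Parity Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate linear programs (ALPs) with $N$ random basis functions give lower bounds for Markov decision processes (MDPs). These bounds are valid for every draw of the bases and, for suitable value functions, converge at the rate $N^{-1/2}$. We ask whether an efficient algorithm can deliver both properties. We consider MDPs on a $d$-dimensional cube with a uniform initial state and a polynomially scaled value function. The bases have Gaussian frequencies at the natural bandwidth and any fixed bounded, Lipschitz, nonconstant activation. Assuming that learning sparse parities with noise is hard, we show that every polynomial-time method that keeps its approximation below the value function on all draws leaves, with high probability, a constant fraction of the gap of the best constant approximation. This holds for every such MDP, even one whose solution is known. For Fourier bases with a fixed bandwidth, a lattice assumption raises the fraction to any number below one half. Under the usual quantitative form of the parity assumption, and for explicitly represented value functions, a valid gap of $\tau$ from Fourier bases at the natural bandwidth takes time $d^{\Theta(\log(1/\tau)/\log\log(1/\tau))}$, although $O(d/\tau^2)$ bases suffice for the ALP itself.

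## 1 Introduction

Approximate linear programming [21, 5] fits a value function approximation (VFA) to a Markov decision process (MDP) subject to one Bellman inequality for each state and action. These inequalities keep the VFA below the value function, so the approximate linear program (ALP) supplies a lower bound against which any policy can be judged. Using an ALP requires choosing basis functions and then handling the constraints. Pakiman, Nadarajah, Soheili, and Lin [17] replace the first task by random sampling, in a model called the feature-based ALP (FALP). They add bases, with or without self-guiding constraints, until the optimality gap is small. Their bound is valid whichever bases are drawn, and its error is of order $N^{-1/2}$, with a constant polynomial in the dimension, when the value function has a bounded integral representation.

This guarantee concerns the optimum of a program with a continuum of constraints. It leaves open whether that optimum can be approached efficiently. Some MDPs are intractable, so failure on some instances is expected. One would hope, however, that random bases are tractable at least on easy MDPs.

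We show that they are not, under established hardness assumptions and in the setting of §2: a cube of states, a uniform initial state, Gaussian frequencies, and a polynomially scaled value function. The obstacle comes from the random bases and is present in every such MDP. The law of the bases can be tilted so that the computed VFA rises at one hidden state. An efficient method cannot detect the tilt. To remain valid, it must leave room for this rise at a typical state, and that room is lost from its bound.

**Novelty and Contributions.** Theorem 1 shows that a valid polynomial-time method leaves a constant fraction of the gap of the best constant VFA, if sparse parity is hard. Theorem 2 makes this fraction nearly one half for Fourier bases of large bandwidth, under a lattice assumption. Corollary 1 gives matching exponents for the running time on explicitly represented value functions.

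The $N^{-1/2}$ rate in [17] builds on [18] and has recently been extended to tighter relaxations [22]. Existing ways of handling the constraints use an idealized sampling distribution [6] or require sampling from a distribution concentrated on violated constraints [15]. Known limitations of random bases concern targets that their span approximates poorly [25], a concern that also motivates basis learning [8]. Our lower bounds apply even when the span approximates the target well.

The closest work is that of Goldwasser et al. [10]. Using continuous learning with errors [4, 12], they plant an undetectable sign-reversing shift in the random Fourier features of a classifier. Theorem 2 adapts their idea. Such a shift requires a large bandwidth and a periodic activation. Theorem 1 needs neither. Its new ingredients are a tilt built from the method's own average weights and a formula for the response of an arbitrary efficient method to that tilt. We also use three known ideas: undetectable planting as an obstacle to certification [24, 1], the embedding of sparse parities in Gaussian space [13, 9], and the double-run argument from cryptography [2, 7]. Our upper bound uses moment checks, as in testable learning [20, 11].

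**Organization of Paper.** We describe the model in §2, state the lower bounds in §3, give a matching method in §4, and conclude in §5. Appendix A contains all proofs.

## 2 Approximate Linear Programs with Random Bases

**Model.** Consider a family of discounted-cost MDPs, one for each dimension $d$, with state space $\mathcal S=[-1,1]^d$, cost $c(s,a)$, and discount factor $\gamma\in(0,1)$. Actions and transitions are arbitrary. We assume that the value function $V^*$ is continuous and solves the Bellman equation. The initial state has the uniform distribution $\nu$, so the optimal cost is $\mathbb E_\nu[V^*]$.

A basis function is $\varphi(s;\theta)=\bar\varphi(q+\omega\cdot s)$, where $\theta=(q,\omega)$ has law $\rho$. *Fourier bases* have $\bar\varphi=\cos$ and $q$ uniform on $[-\pi,\pi]$.

**Assumption 1** *The activation $\bar\varphi$ is fixed, nonconstant, $L$-Lipschitz, computable in polynomial time, and satisfies $|\bar\varphi|\le1$. The offset $q$ lies in a fixed bounded interval, can be sampled in polynomial time, and is independent of $\omega\sim\mathcal N(0,\sigma^2I_d)$. For a constant $R>0$, either $\sigma=R/\sqrt d$, or the bases are Fourier and $R/\sqrt d\le\sigma\le d$.*

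We call $\sigma=R/\sqrt d$ the *natural bandwidth*, since $\omega\cdot s$ then has constant order. Given independent draws $\theta_1,\dots,\theta_N$, let $V(s;\boldsymbol\beta)=\beta_0+\sum_i\beta_i\varphi(s;\theta_i)$. FALP is

$$\sup_{\boldsymbol\beta}\ \mathbb E_\nu[V(\boldsymbol\beta)]\quad\text{s.t.}\quad V(s;\boldsymbol\beta)-\gamma\mathbb E[V(s';\boldsymbol\beta)\mid s,a]\le c(s,a)\quad\forall(s,a).$$

Its feasible solutions satisfy $V(\boldsymbol\beta)\le V^*$. Let $s_0$ minimize $V^*$, and define

$$\mathrm{Gap}(\boldsymbol\beta):=\mathbb E_\nu[V^*-V(\boldsymbol\beta)],\qquad \Delta:=\mathbb E_\nu[V^*]-V^*(s_0).$$

Thus $\Delta$ is the gap of the best constant function below $V^*$.

**Sampling Rate.** Write $V^*\in\mathcal R_C$ if $V^*=w_0+\mathbb E_\rho[w(\theta)\varphi(\cdot;\theta)]$ with $|w|\le C$. The guarantee of [17] takes the following form here.

**Proposition 1 (after Theorem 1 in [17])** *Under Assumption 1, if $V^*\in\mathcal R_C$, then the expected optimal FALP gap is at most $4C(1+2L\sigma d)/((1-\gamma)\sqrt N)$.*

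**Valid Methods.** Fix an integer $p\ge2$. A *method of order $p$* receives $N\le d^p$ draws, runs for time $d^p$, and returns a vector $\boldsymbol\beta$ or nothing. It may use its own random coins and $d^p$ bits of advice that depend arbitrarily on the MDP. The size of its weights is unrestricted.

A quantity is *negligible* if it is smaller than every inverse polynomial in $d$. A method is *valid* if its probability of returning a VFA that exceeds $V^*$ somewhere, taken over its own coins, is negligible uniformly over the draws. Any correct FALP solver with a time limit is valid. So are the self-guided sequence of [17], correctly solved variants that discard bases or change the objective, and any heuristic followed by a rigorous downward correction of the intercept.

A family of MDPs is *$p$-scaled* if $\|V^*\|_\infty\le d^p$ and $\Delta\ge d^{-p}$ for all large $d$. Real numbers are read to polynomially many digits. Our reductions can sample these digits with negligible total variation error, which we omit.

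## 3 Hardness of Valid Bounds

An example of *sparse parity with noise* is a pair $(x,y)$. Here $x$ is uniform on $\{\pm1\}^n$, and $y$ equals $\prod_{l\in J}x_l$, flipped independently with probability $1/4$. The task is to recover the hidden $k$-element set $J$ from independent examples.

**Assumption 2** *For every $p$ there is $k_0(p)$ such that, for each $k\ge k_0(p)$, no randomized algorithm with advice and running time $n^p$ recovers every $J$ with probability $2/3$ for infinitely many $n$. The strong form states that $k_0(p)=O(p)$.*

The strong form is the usual conjecture that the problem takes time $n^{\Omega(k)}$ [13, 9], stated for algorithms with advice. Known algorithms have exponents linear in $k$ [23].

**Theorem 1** *Suppose Assumptions 1 and 2 hold. For every $p\ge2$ there is $h>0$, independent of the MDPs and of $d$, with the following property. For every $p$-scaled family, every valid method of order $p$, and all large $d$,*

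$$\Pr\big[\text{the method returns }\boldsymbol\beta\text{ with }\mathrm{Gap}(\boldsymbol\beta)\le h\Delta\big]\le d^{-p}.\tag{1}$$

*For Fourier bases, under the strong form of Assumption 2, one can take $h=p^{-O(p)}$.*

**Tilting the Bases.** We describe the construction behind the theorem. Fix a constant $k$, and let $m$ be the largest power of two with $km\le d$. Choose disjoint blocks $B_1,\dots,B_k$ of $m$ coordinates each. Let $t$ be the largest of $1/2,1/4,\dots$ for which $r:=\sigma t\sqrt d\le1$. Then $km>d/2$ and $r\ge\min\{R,1\}/2$.

Under $\nu$, each coordinate is a sum $\sum_{j\ge1}\pm2^{-j}$ with independent signs. We can therefore write $s=z+t\varepsilon$, where $\varepsilon$ holds the signs of digit $t$ on the blocks and is zero elsewhere. The vectors $z$ and $\varepsilon$ are independent. Define

$$T(\theta,\varepsilon):=\prod_{j=1}^k\sin(t\,\omega_{B_j}\!\cdot\varepsilon_{B_j}),\qquad F(\theta,z):=\mathbb E_\varepsilon[\varphi(z+t\varepsilon;\theta)T(\theta,\varepsilon)],$$

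and $\kappa(\theta):=\mathbb E_z|F(\theta,z)|$. Given a function $u(\theta,z)\in[-1,1]$, tilt $\rho$ toward the hidden state $s$ by setting

$$\frac{\mathrm d\rho_s}{\mathrm d\rho}(\theta):=1+\frac{u(\theta,z)T(\theta,\varepsilon)-\bar u(s)}4,\qquad \bar u(s):=\mathbb E_\rho[u(\theta,z)T(\theta,\varepsilon)].\tag{2}$$

Algorithm 1 turns parity examples into draws from $\rho_s$, and randomly labeled examples into draws from $\rho$. This is why the tilt is hard to detect.

> **Algorithm 1: Converting a Parity Example into a Basis Parameter**
>
> **Require:** an example $(x,y)$ with coordinates indexed by $(j,i)\in[k]\times[m]$, a vector $z$, and a sign vector $\xi$ on the blocks.
>
> **Initialize:** let $f_{j,i}$ be zero outside $B_j$. On $B_j$, let it be the entrywise product of $\xi_{B_j}$ and row $i$ of the $m\times m$ Sylvester–Hadamard matrix.
>
> (i) Draw $\theta=(q,\omega)\sim\rho$ and independent signs $x^\circ_{j,i}$ with means $\sin(t\,\omega\cdot f_{j,i})$.
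>
> (ii) Whenever $x^\circ_{j,i}\ne x_{j,i}$, reflect $\omega$ in the hyperplane orthogonal to $f_{j,i}$.
>
> (iii) For the resulting $\theta$, draw a sign $U$ with mean $u(\theta,z)$.
>
> **Return:** $\theta$ if $U=y$, and a fresh draw from $\rho$ otherwise.

Let $b(\theta)=\sum_i\mathbb E[\beta_i\mid\theta_i=\theta]$ be the method's average weight function. We choose $u$ close to the sign of $bF$, which can be estimated by running the method. The tilt then raises the expected VFA at $s$ by about $\mathbb E_\rho[|b|\kappa]/4$. Validity forces the gap to be at least this large. On the other hand, a VFA that improves substantially on the best constant needs $\mathbb E_\rho|b|$ of order $\Delta$. These two requirements give (1).

**Large Bandwidths.** When $\sigma$ stays fixed as $d$ grows, a different assumption gives a fraction that does not depend on $p$. An example of *learning with errors* (LWE) is $(x,\ x\cdot e+\text{noise}\bmod Q)$, where $x$ is uniform on $\mathbb Z_Q^n$ and the secret $e$ is uniform on $\{\pm1\}^n$.

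**Assumption 3** *For every $\ell$ there are a polynomially bounded modulus $Q\ge n^{\ell+1}$ and a noise law, bounded by $Qn^{-\ell}$ except with negligible probability, with the following property. No polynomial-time algorithm with advice distinguishes LWE examples from uniform pairs with constant advantage for infinitely many $n$.*

This follows from the standard LWE assumption with polynomial modulus, taken against algorithms with advice [3, 16]. That assumption in turn rests on worst-case lattice problems [19].

**Theorem 2** *Suppose Assumption 3 holds and the bases are Fourier, with $d^{-1/2+\delta}\le\sigma\le d$ for a constant $\delta>0$. Then (1) holds for every $h\in(0,1/2)$, every $p\ge2$, every $p$-scaled family, every valid method of order $p$, and all large $d$.*

## 4 A Matching Method

At the natural bandwidth, the fraction in Theorem 1 must shrink as $p$ grows.

**Proposition 2** *Use Fourier bases with $\sigma=R/\sqrt d$, and fix $\gamma$ and $C$. Suppose $V^*\in\mathcal R_C$, with $|w_0|\le C$ and $w$ computable in polynomial time. For every even $K\ge2$ there is a method of order $O(K)$ whose output is always feasible for FALP and, with probability $1-o(1)$, satisfies*

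$$\mathrm{Gap}(\boldsymbol\beta)\le\frac{4C\,(R^2/2)^{K/2}}{(1-\gamma)\,(K/2)!}+o(1).$$

**Corollary 1** *In the setting of Proposition 2, suppose $\Delta$ is bounded below by a positive constant. Let $p(\tau)$ be the least order of a valid method that attains a gap of at most $\tau$ with probability at least $1/2$ for all large $d$. Under the strong form of Assumption 2,*

$$p(\tau)=\Theta\!\left(\frac{\log(1/\tau)}{\log\log(1/\tau)}\right)\quad\text{as }\tau\to0.$$

By Proposition 1, FALP attains this gap with $O(d/\tau^2)$ bases. The cost of a valid bound instead has the same form as the size of the monomial basis for which Taylor's theorem guarantees that gap.

**Example.** Let $a\in[0,1]$, $s'=as$, and $c(s,a)=1-e^{-\sigma^2\|s\|^2/2}$. The action $a=0$ is optimal and $V^*=c$, so one basis function gives an exact ALP. For Fourier bases, $V^*\in\mathcal R_2$ with $w_0=1$ and $w(\theta)=-2\cos q$. Also, $\Delta$ equals the optimal cost and is bounded away from zero.

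For fixed $\sigma$ and $\gamma$, FALP with $d^3$ bases has an expected gap of $O(d^{-1/2})$. Under Assumption 3, no valid polynomial-time implementation of the procedure in [17] reaches a 49% optimality gap on this MDP, except with vanishing probability.

**Scope.** The lower bounds are conditional and asymptotic, and the constant in Theorem 1 is small. They do not conflict with good performance in low dimension, and they do not concern policy quality. Validity on every draw is essential: someone who knows $w$ can shift the Monte Carlo VFA by an a priori error bound and be correct on most draws without checking anything. Our results do not cover such unchecked bounds.

## 5 Conclusions

In the setting of §2, and under the stated hardness assumptions, the dimension-free rate of FALP cannot be attained by an efficient valid method. Sampling removes the task of designing a basis, but it makes the verification of the resulting VFA hard even for MDPs that are solved by inspection. The proofs use only the pointwise inequality $V(\boldsymbol\beta)\le V^*$. They therefore leave room for bounds that need no such inequality, including those that average violations over an exogenous process [22], and for structured bases whose feasibility can be proved algebraically.

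## A Appendix

Throughout, $d$ is large. Multiplicative constants may depend on $k$, $p$, and the basis class. The exponents in running times $d^{O(p)}$ do not depend on $k$.

### A.1 Properties of the Tilt

**Lemma 1** *The operator $g\mapsto\mathbb E_\varepsilon[g(\varepsilon)T(\cdot,\varepsilon)]$, from $L^2$ of the sign vectors to $L^2(\rho)$, has norm at most $m^{-k/4}$. In particular, $\|\bar u\|_{L^2(\nu)}\le m^{-k/4}$.*

*Proof.* Let $v=\sigma^2t^2m$ and $c_j=\varepsilon_{B_j}\cdot\varepsilon'_{B_j}/m$. The squared norm equals the norm of the operator with kernel

$$\mathbb E_\rho[T(\theta,\varepsilon)T(\theta,\varepsilon')]=\prod_j e^{-v}\sinh(vc_j).$$

Since $|c_j|\le1$, factor $j$ has magnitude at most $|c_j|$. The $c_j$ are independent with $\mathbb E[c_j^2]=1/m$. Hence the kernel has Hilbert–Schmidt norm at most $m^{-k/2}$. For the last claim, apply the adjoint operator to $u(\cdot,z)$ for each $z$. ∎

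**Lemma 2** *There is a constant $\kappa_0\in(0,1]$ such that $\kappa(\theta)\ge\kappa_0$ outside a set of negligible $\rho$-measure. For Fourier bases, one can take $\kappa_0=(r_0^2/32)(r_0^2/8k)^k$, where $r_0=\min\{R,1\}/2$.*

*Proof.* Outside a set of negligible measure,

$$\tfrac12\sigma^2m\le\|\omega_{B_j}\|^2\le2\sigma^2m\ \ \forall j,\qquad\|\omega\|^2\le2\sigma^2d,\qquad\|\omega\|_\infty\le\sigma d^{1/4}.\tag{3}$$

Fix such a $\theta$. Put $X_j=t\,\omega_{B_j}\cdot\varepsilon_{B_j}$ and $Z=q+\omega\cdot z$. These variables are independent, and each $X_j$ is symmetric.

*Fourier bases.* Since $\mathbb E[e^{\mathrm iX_j}\sin X_j]=\mathrm i\,\mathbb E[\sin^2X_j]$,

$$F(\theta,z)=\cos(Z+k\pi/2)\prod_j\mathbb E[\sin^2X_j].$$

We use $0\le\cos x\le e^{-x^2/2}$ for $|x|\le1$ and $1-e^{-x}\ge x/2$ for $x\in[0,1]$. By (3), $|t\omega_l|\le d^{-1/4}$ and $t^2\|\omega_{B_j}\|^2\ge r^2/4k$. Thus

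$$\mathbb E[\sin^2X_j]=\tfrac12\Big(1-\prod_{l\in B_j}\cos(2t\omega_l)\Big)\ge\frac{r^2}{8k}.$$

The vector $z$ contains the independent digit $t/2$. Taking a product over the block coordinates gives $|\mathbb E[e^{2\mathrm iZ}]|\le\prod_l\cos(t\omega_l)\le e^{-r^2/8}$. Therefore

$$\mathbb E|\cos(Z+k\pi/2)|\ge\mathbb E[\cos^2(Z+k\pi/2)]\ge\tfrac12(1-e^{-r^2/8})\ge r^2/32.$$

*Other activations.* Here $\sigma=R/\sqrt d$ and $t$ is constant. Suppose $\kappa(\theta)\to0$ along a sequence satisfying (3) with $d\to\infty$. Pass to a subsequence along which $q$ and the variances of $Z,X_1,\dots,X_k$ converge. The limiting variances are positive by (3), since each coordinate of $z$ has variance at least $1/12$. By the Lindeberg theorem, these variables converge to independent nondegenerate Gaussians.

The functions $y\mapsto\mathbb E[\bar\varphi(y+\sum_jX_j)\prod_j\sin X_j]$ are bounded by one and $L$-Lipschitz. They therefore converge locally uniformly to their Gaussian counterpart $F_\infty$. It follows that $|F_\infty|$ has mean zero under a nondegenerate Gaussian, so $F_\infty\equiv0$.

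Now $F_\infty$ is the convolution of $\bar\varphi$ with a Schwartz function. If $v_j>0$ is the limiting variance of $X_j$, the Fourier transform of that function at $\zeta$ is a nonzero multiple of

$$\prod_j e^{-v_j(1+\zeta^2)/2}\sinh(v_j\zeta).$$

This vanishes only at zero. Hence the distributional Fourier transform of $\bar\varphi$ is supported at zero, and $\bar\varphi$ is a polynomial. A bounded polynomial is constant, which contradicts Assumption 1. ∎

### A.2 Screening a Method

Fix a $p$-scaled family, a valid method of order $p$, and $h\in(0,1]$. Let $W=d^{3p}$. The *screened method* runs the original method and sets $I=1$ if both of the following hold:

- The method returns $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_\infty\le W$.
- An estimate of $\mathrm{Gap}(\boldsymbol\beta)$, obtained by averaging $V(\boldsymbol\beta)$ over $d^{15p}$ uniform states, is at most $h\Delta+d^{-3p}$.

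Otherwise it sets $I=0$ and $\boldsymbol\beta=\mathbf 0$. With $\mathbb E_\nu[V^*]$ and $h\Delta$ as advice, it runs in time $d^{O(p)}$. Let $\lambda=\mathbb E[I]$ under independent draws from $\rho$.

**Lemma 3** *(a) For every draw, except with negligible probability, $I=1$ implies $V(\boldsymbol\beta)\le V^*$ and $\mathrm{Gap}(\boldsymbol\beta)\le h\Delta+2d^{-3p}$.*

*(b) The probability in (1) is at most $\lambda+O(d^{-6p})$.*

*Proof.* When $\|\boldsymbol\beta\|_\infty\le W$, we have $|V(\boldsymbol\beta)|\le2d^{4p}$. By Hoeffding's inequality, the estimate is within $d^{-3p}$ of the gap except with negligible probability. Together with validity, this proves (a).

For (b), it remains to show that accurate VFAs below $V^*$ have weights at most $W$. Use the construction of §3 with $k=32p$, and let

$$\psi_i(s)=\operatorname{sign}(F(\theta_i,z))\,T(\theta_i,\varepsilon).$$

Then $|\psi_i|\le1$, $\mathbb E_\nu[\psi_i]=0$, and $\mathbb E_\nu[\varphi(\cdot;\theta_i)\psi_i]=\kappa(\theta_i)$. For $l\ne i$, condition on $\theta_l$ and $z$ and apply Lemma 1. This shows that $|\mathbb E_\nu[\varphi(\cdot;\theta_l)\psi_i]|$ has mean at most $m^{-k/4}=O(d^{-8p})$.

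By Markov's inequality and Lemma 2, with probability $1-O(d^{-6p})$ these cross terms sum to at most $\kappa_0/2$, and every $\kappa(\theta_i)$ is at least $\kappa_0$. On this event, testing $V(\boldsymbol\beta)$ against the $\psi_i$ with the largest $|\beta_i|$ gives

$$\max_{i\ge1}|\beta_i|\le(2/\kappa_0)\,\|V(\boldsymbol\beta)\|_{1,\nu}\qquad\text{for all }\boldsymbol\beta.$$

If $V(\boldsymbol\beta)\le V^*$ and $\mathrm{Gap}(\boldsymbol\beta)\le\Delta$, then $\|V(\boldsymbol\beta)\|_{1,\nu}\le\|V^*\|_\infty+\Delta\le3d^p$. Also $|\beta_0|\le3d^p+N\max_{i\ge1}|\beta_i|$. Hence $\|\boldsymbol\beta\|_\infty=O(d^{2p})$, which is at most $W$. ∎

### A.3 Undetectability of the Tilt

We need the tilt to be undetectable in mean square over the hidden state. This will let us multiply by functions of that state, such as $\varphi(s;\theta)$, which an observer cannot evaluate.

**Lemma 4** *Suppose Assumption 2 holds. For every $C_1$ there is $C_2$, independent of $k$ and $p$, such that the following holds when $k\ge k_0(C_2p)$. Suppose a sign with mean $u(\theta,z)$ can be drawn in time $d^{C_1p}$. Let $Y(\theta;\theta_1,\dots,\theta_N)\in[-1,1]$ be a randomized procedure with the same time bound. Both may use advice. Then, for all large $d$,*

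$$\mathbb E_{s\sim\nu,\,\theta\sim\rho}\Big[\big(\mathbb E_{\rho_s^N}[Y]-\mathbb E_{\rho^N}[Y]\big)^2\Big]\le d^{-14p}.\tag{4}$$

*Proof.* We first identify the output law of Algorithm 1 for fixed $z$ and $\xi$. The vectors $f_{j,i}$ are orthogonal, so the projections $g^\circ=\omega\cdot f_{j,i}$ in Step (i) are independent. Each pair $(g^\circ,x^\circ)$ is invariant in law under a joint sign change. Hence $g^\circ x^\circ$ is independent of the uniform sign $x^\circ$.

Step (ii) replaces $g^\circ$ by $g=g^\circ x^\circ x$, so $(g,x)$ has the law of $(g^\circ,x^\circ)$. After this step, $\theta\sim\rho$. Given $\theta$, the signs $x_{j,i}$ are independent with means $\sin(t\,\omega\cdot f_{j,i})$.

Call $J$ *aligned* if it contains exactly one index $(j,i_j)$ for each $j$. In that case put $\varepsilon=\sum_jf_{j,i_j}$. Then $\mathbb E[y\mid\theta]=T(\theta,\varepsilon)/2$, and $\theta$ is kept with probability $1/2+uT/4$. The output law is therefore (2), with $s=z+t\varepsilon$. If $\xi$ is uniform, then so is $\varepsilon$, and drawing $z$ from its own law gives $s\sim\nu$. If instead the label is an independent uniform sign, the output law is $\rho$.

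Now form the following statistic from examples with $n=km$ coordinates.

1. Apply one random permutation to the coordinates of all examples, and draw $z$, $\xi$, and $\theta\sim\rho$.
2. Evaluate $Y(\theta;\cdot)$ on two independent batches produced by Algorithm 1, obtaining $Y_1,Y_2$.
3. Evaluate it on two independent batches from $\rho$, obtaining $Y_1',Y_2'$.
4. Output $(Y_1-Y_1')(Y_2-Y_2')$.

Given the choices in the first step, the two factors are independent and identically distributed. The conditional mean is thus a square. With random labels, it is zero. With parity labels, the permuted set is aligned with probability at least $k!/k^k$, and all other sets contribute nonnegatively. So if (4) fails, the statistic has mean at least $(k!/k^k)d^{-14p}$ for every $J$.

Averaging $d^{O(p)}$ copies then distinguishes parity labels from random labels with negligible error. Replacing coordinate $l$ of every example by a fresh sign makes the labels random if $l\in J$, and leaves the law unchanged otherwise. We can therefore recover $J$. Since $d/2<n\le d$, this takes time at most $n^{C_2p}$ for a suitable $C_2$. Failure of (4) for infinitely many $d$ would contradict Assumption 2. ∎

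### A.4 Proof of Theorem 1

The procedures below run in time $d^{C_1p}$, where $C_1$ depends only on the basis class. Take $k=\max\{32p,k_0(C_2p)\}$, take $\kappa_0$ from Lemma 2, and set $h=\kappa_0/18$. For Fourier bases and $k_0(p)=O(p)$, this gives $h=p^{-O(p)}$.

Let $(I,\boldsymbol\beta)$ be the output of the screened method. Under draws from $\rho$, define

$$b_i(\theta)=\mathbb E[\beta_i\mid\theta_i=\theta],\qquad b=\sum_{i=1}^Nb_i,\qquad G=\mathbb E[I\cdot\mathrm{Gap}(\boldsymbol\beta)].$$

Then $|b|\le NW\le d^{4p}$. Lemma 3(a) gives

$$G\le\lambda h\Delta+O(d^{-3p}).\tag{5}$$

*Step 1: Choosing the tilt.* Given $(\theta,z)$, draw $i$ uniformly from $[N]$ and draw a fresh sign vector $\varepsilon'$. Run the screened method with $\theta_i=\theta$ and the other parameters drawn from $\rho$. The quantity

$$N\beta_i\,\varphi(z+t\varepsilon';\theta)\,T(\theta,\varepsilon')$$

is an unbiased estimate of $b(\theta)F(\theta,z)$, bounded by $d^{4p}$. Let $U$ be the sign of the average of $d^{14p}$ such estimates, and let $u(\theta,z)=\mathbb E[U]$.

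The average has mean absolute error at most $d^{-3p}$. Its sign can be wrong only when the error is at least $|bF|$. Hence $ubF\ge|bF|-2d^{-3p}$, and Lemma 2 yields

$$\mathbb E_{\theta,z}[ubF]\ge\kappa_0\,\mathbb E_\rho|b|-O(d^{-3p}).\tag{6}$$

*Step 2: Response to the tilt.* Draw $s\sim\nu$ and give the screened method independent draws from $\rho_s$. Write $\widetilde{\mathbb E}$ for expectation in this experiment. Validity applies to every draw, and all quantities are polynomially bounded. Therefore

$$\widetilde{\mathbb E}\big[V(s;\boldsymbol\beta)-I\,V^*(s)\big]\le O(d^{-3p}).\tag{7}$$

Let $b_i^s(\theta)$ be the mean of $\beta_i$ when $\theta_i=\theta$ and the other parameters come from $\rho_s$. Then

$$\widetilde{\mathbb E}[\beta_i\varphi(s;\theta_i)]=\mathbb E_{s\sim\nu,\,\theta\sim\rho}\Big[b_i^s(\theta)\,\varphi(s;\theta)\,\frac{\mathrm d\rho_s}{\mathrm d\rho}(\theta)\Big].$$

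Apply Lemma 4 to the procedure that places $\theta$ in position $i$ and outputs $\beta_i/W$. It gives $\|b_i^s-b_i\|_{L^2(\nu\times\rho)}\le Wd^{-7p}$. This holds for all $i$ at once, since a worst index can be supplied as advice. The density is at most $3/2$ and $|\varphi|\le1$. Replacing every $b_i^s$ by $b_i$ therefore changes the sum over $i$ by $O(NWd^{-7p})=O(d^{-3p})$.

Lemma 4 also applies to $\beta_0/W$ and to $I$. With the Cauchy–Schwarz inequality, it gives

$$\widetilde{\mathbb E}[\beta_0]=\mathbb E[\beta_0]+O(d^{-3p}),\qquad\widetilde{\mathbb E}[I\,V^*(s)]=\lambda\,\mathbb E_\nu[V^*]+O(d^{-3p}).$$

Substituting (2), the left side of (7) equals

$$-G+\tfrac14\mathbb E_{\theta,z}[ubF]-\tfrac14\mathbb E_{s,\theta}[\bar u\,b\,\varphi]+O(d^{-3p}).$$

By Lemma 1, the term containing $\bar u$ has magnitude at most $d^{4p}m^{-k/4}=O(d^{-4p})$. Now (6) and (7) give

$$\frac{\kappa_0}4\,\mathbb E_\rho|b|\le G+O(d^{-3p}).\tag{8}$$

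*Step 3: Weight needed to beat a constant.* Return to draws from $\rho$. Except with negligible probability, $V(s_0;\boldsymbol\beta)\le I\,V^*(s_0)$, and then

$$I\Delta\le I\cdot\mathrm{Gap}(\boldsymbol\beta)+\mathbb E_\nu[V(\boldsymbol\beta)]-V(s_0;\boldsymbol\beta).$$

The last difference has expectation $\mathbb E_\rho\big[b(\theta)\,(\mathbb E_\nu[\varphi(\cdot;\theta)]-\varphi(s_0;\theta))\big]$, which is at most $2\mathbb E_\rho|b|$. Using (8) and then (5),

$$\lambda\Delta\le\Big(1+\frac8{\kappa_0}\Big)G+O(d^{-3p})\le\frac{\lambda\Delta}2+O(d^{-3p}).$$

Since $\Delta\ge d^{-p}$, we obtain $\lambda=O(d^{-2p})$. Lemma 3(b) completes the proof. ∎

### A.5 Proof of Theorem 2

We may assume $\delta\le1/2$. Screen the method at level $h$. Lemma 3 uses no hardness assumption, so it suffices to show that $\lambda<d^{-2p}$ for all large $d$. Suppose this fails for infinitely many $d$.

Let $n=\lfloor d^\delta\rfloor$ and $\alpha=d^{-7p}$. Add independent uniform $[0,1)$ variables to the entries of an LWE example and multiply by $2\pi/Q$. The result has $x$ uniform on $[0,2\pi)^n$. For large enough $\ell$ in Assumption 3, $y$ is within $\alpha$ of $x\cdot e$ modulo $2\pi$, except with negligible probability. For uniform pairs, $y$ is uniform and independent of $x$.

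Choose $n$ disjoint blocks $B_j$ of $\lfloor d/n\rfloor$ coordinates. Draw $z$ as in §3 for these blocks, with $t=1/2$, and draw uniform signs $\xi$. Let $s=z+\varepsilon/2$, where $\varepsilon_{B_j}=e_j\xi_{B_j}$. Then $s\sim\nu$ and

$$\omega\cdot(s-s_0)=\omega\cdot(z-s_0)+\sum_je_jX_j,\qquad X_j:=\omega_{B_j}\cdot\xi_{B_j}/2.$$

Under $\rho$, the $X_j$ are independent Gaussians with variance at least $d^\delta/8$. By the Fourier series of the wrapped Gaussian, their residues modulo $2\pi$ are uniform up to negligible total variation error.

For each example, draw $\theta\sim\rho$ conditional on $X\equiv x\pmod{2\pi}$, as in [12]. This only requires sampling one-dimensional Gaussians restricted to $x_j+2\pi\mathbb Z$. The marginal law of $\theta$ is negligibly far from $\rho$. With $s_0$ as advice, keep $\theta$ if $y+\omega\cdot(z-s_0)$ is within $\alpha$ of $\pi$ modulo $2\pi$.

A *trial* processes $d^{9p}$ examples and runs the screened method on the first $N$ kept parameters. It sets $I=0$ if there are too few. Our test performs $d^{3p}$ trials with the same $z$ and $\xi$, and accepts if some trial has $I=1$.

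*Uniform pairs.* Each parameter is kept with probability $\alpha/\pi$, independently of its value. Up to negligible error, every trial receives $N$ independent draws from $\rho$. Since $\lambda\ge d^{-2p}$, the test accepts with probability $1-o(1)$.

*LWE examples.* We omit events of negligible probability. Every kept parameter satisfies

$$|\varphi(s;\theta)+\varphi(s_0;\theta)|\le2\alpha.$$

Also $|\mathbb E_\nu[\varphi(\cdot;\theta)]|\le\prod_l|\sin\omega_l/\omega_l|$. Under $\rho$, this product has mean $(1-\Omega(\min\{\sigma^2,1\}))^d$, which is negligible. By a union bound, $|\mathbb E_\nu[\varphi(\cdot;\theta)]|\le\alpha$ for every parameter drawn. Consequently, a trial with $I=1$ has

$$2\,\mathbb E_\nu[V(\boldsymbol\beta)]\le V(s;\boldsymbol\beta)+V(s_0;\boldsymbol\beta)+4\alpha NW\le V^*(s)+V^*(s_0)+4d^{-3p}.$$

Lemma 3(a) now gives

$$V^*(s)-V^*(s_0)\ge(2-2h)\Delta-8d^{-3p}\ge(3/2-h)\Delta.$$

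The left side is nonnegative and has mean $\Delta$ under $\nu$. By Markov's inequality, the test accepts with probability at most $(3/2-h)^{-1}+o(1)$. Since $h<1/2$, its advantage is a positive constant. This contradicts Assumption 3. ∎

### A.6 Sampling Rate and Matching Method

Let $V_N=w_0+N^{-1}\sum_iw(\theta_i)\varphi(\cdot;\theta_i)$. We use the standard intercept correction [5]. If $\|V_N-V^*\|_\infty\le\eta$, then $V_N$ violates each Bellman inequality by at most $(1+\gamma)\eta$. Hence

$$V_N-\frac{1+\gamma}{1-\gamma}\,\eta\ \text{ is feasible, with gap at most }\ \frac{2\eta}{1-\gamma}.\tag{9}$$

*Proof of Proposition 1.* The contraction principle [14, Theorem 4.12] states that composing the terms of a Rademacher sum with $M$-Lipschitz maps that vanish at zero increases its expected absolute supremum by a factor of at most $2M$. Symmetrize with independent signs $\varsigma_i$, and apply this principle to $x\mapsto w(\theta_i)(\bar\varphi(q_i+x)-\bar\varphi(q_i))$. This gives

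$$\mathbb E\|V_N-V^*\|_\infty\le\frac{2C}{\sqrt N}+4CL\,\mathbb E\Big\|\frac1N\sum_i\varsigma_i\omega_i\Big\|_1\le\frac{2C(1+2L\sigma d)}{\sqrt N}.$$

Now apply (9). ∎

*Proof of Proposition 2.* Let $P_N$ and $P$ be the Taylor polynomials of degree $K-1$ of $V_N$ and $V^*$ at the origin. The coefficients of $P$ and the number $w_0$ are advice. Define

$$M_N(s)=\frac1N\sum_i(\omega_i\cdot s)^K,\qquad M(s)=\mathbb E[(\omega\cdot s)^K]\le(K-1)!!\,R^K.$$

Since $K$ is even, Taylor's theorem gives $|V_N-P_N|\le CM_N/K!$ and $|V^*-P|\le CM/K!$.

Let $\|\cdot\|_{\mathrm c}$ be the sum of the absolute coefficients of a polynomial. It bounds the polynomial's magnitude on $\mathcal S$. For every draw, $\|V_N-V^*\|_\infty$ is therefore at most

$$\eta:=\|P_N-P\|_{\mathrm c}+\frac C{K!}\|M_N-M\|_{\mathrm c}+\frac{2C(R^2/2)^{K/2}}{(K/2)!}.$$

The method computes $\eta$, rounding upward, and returns the VFA in (9).

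Each of $P_N-P$ and $M_N-M$ has $O(d^K)$ coefficients. Each coefficient is an average of $N$ independent centered variables with variance $O(1)$. With $N=d^{2K+2}$, the first two terms of $\eta$ have expectation $O(1/d)$. The running time is $d^{O(K)}$, and Markov's inequality gives the stated gap. ∎

*Proof of Corollary 1.* The family is $p$-scaled for every $p\ge2$. By Theorem 1, a method of order $p$ can attain gap $\tau$ only if $\tau\ge p^{-O(p)}$. Thus $p\log p=\Omega(\log(1/\tau))$. Conversely, Stirling's formula shows that the bound in Proposition 2 is below $\tau$ for some even $K=O(\log(1/\tau)/\log\log(1/\tau))$. ∎
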